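# The Algorithmic Limits of Retention Fairness in Recommender Systems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Retention fairness asks a recommender system to keep different user groups on the platform at the same rate at every time step. The existing guarantee bounds the cumulative violation by $\tilde O(\sqrt T)$. It presupposes, however, that the constraint can be met at whatever population the earlier recommendations have produced. Since users cannot be reset, this presupposition hides the long-term part of the problem.

In this paper, we drop it and determine when sublinear violation is algorithmically attainable in finite environments. Suppose the policy may use the group label and the constraint has zero tolerance. Then either a finite-memory policy has $O(\log T)$ violation or every policy has $\Omega(T)$, and an algorithm decides which. No mixing, aperiodicity or strict feasibility is assumed. The same method decides whether both groups can keep a constant share of the population forever. Suppose instead that the policy is group-blind, or that the tolerance is positive. Then there is a single finite environment that has a perfectly fair policy, yet on which every algorithm that is not told the horizon incurs linear violation almost surely, even when it is given the dynamics.

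## KEYWORDS

recommender system, retention fairness, depolarization, computability

## 1 INTRODUCTION

A recommender system changes the population it serves. A poorly served group leaves faster, contributes less data, and is then served worse [6, 17]. The ReFair framework [1] counters this spiral by requiring the retention rates of two groups to agree, up to a tolerance $\epsilon$, at every step. It proves an $\tilde O(\sqrt T)$ bound on the cumulative violation in linear environments.

That analysis compares the learner, at each time $t$, with a policy that meets the constraint on the current population [1, Definition 3.2]. Such a policy need not exist. A news platform can equalize retention today with articles that move one group into states from which it will inevitably leave faster next month. The current population is the learner's own product, and nobody can be sent back to the start. The natural assumption is only that *some* policy is fair forever from the initial population.

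We therefore ask two questions. Can an algorithm tell whether sublinear violation is possible? Can it attain sublinear violation whenever it is? Table 1 gives the answers for finite environments with known dynamics.

**Table 1: Is sublinear violation algorithmically attainable?**

| Policy class | $\epsilon=0$ | $0<\epsilon<1$ |
|---|---|---|
| Group-aware | Yes, with $O(\log T)$ violation | No |
| Group-blind | No | No |

Our contributions are the following:

- We introduce *ladders*, finite certificates for the long-run retention patterns that a given initial population can sustain. They give the dichotomy and decision procedure for group-aware policies (Theorem 3.5).
- We use ladders to decide the goal behind the constraint, namely whether the ratio of the group sizes can be kept bounded forever.
- We show that in each of the other three settings, zero violation can be possible while every algorithm incurs linear violation (Theorem 4.3). More data does not remove this obstacle.

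## 2 PRELIMINARY

An *environment* has a finite set $\mathcal S$ of active states, an absorbing departure state $o$, and a finite set $\mathcal A$ of items. Each group $g\in\{a,b\}$ has an initial distribution $\rho^g$ on $\mathcal S$ and a transition kernel $\mathbb P^g$. All data are rational, and no recommendation makes a user leave with certainty. With one-hot features, these are linear environments in the sense of [1].

A *group-aware* policy chooses a user's item, possibly at random, from her group and her history. A *group-blind* policy is a sequence of rules $\pi_t(\cdot|s)$ shared by the groups, as in Eq. (2) of [1].

Let $S_t^g$ be the probability that a user of group $g$ is active at time $t$. Her group's retention rate is $R^g_t=S^g_{t+1}/S^g_t$. For rational $w>0$ and $\epsilon\in[0,1)$, the cumulative violation is

$$C_\epsilon(T)=\sum_{t=0}^{T-1}\big(|R^a_t-wR^b_t|-\epsilon\big)_+ .$$

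Thus $C_0$ is the measure $C_{\rm reg}$ of [1], with state distributions taken over active users. A policy is *perfectly fair* if $C_\epsilon\equiv0$. It is *depolarizing* if $S^a_t/(w^tS^b_t)$ is bounded away from $0$ and $\infty$. For $w=1$, this says that each group's share of the active population stays above a positive constant.

**Flows.** Fix a group. Let $P$ be its matrix of transition probabilities from state-item pairs to active states, multiplied by $w$ if the group is $b$. Let $E$ be the 0–1 matrix that sends each pair to its state. A policy induces nonnegative row vectors $y_t$ on pairs, its *flow*, with

$$y_0E=\rho,\qquad y_{t+1}E=y_tP. \tag{1}$$

Write $m_t=\|y_t\|_1$, so that $m^a_t=S^a_t$ and $m^b_t=w^tS^b_t$. The row sums of $P$ lie in an interval $[r_0,r_1]\subset(0,\infty)$. Every flow is also induced by the Markov rules $\pi^g_t(i|s)=y_t(s,i)/(y_tE)(s)$.

## 3 LADDERS: A COMPLETE SOLUTION FOR GROUP-AWARE POLICIES

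In this section, $\epsilon=0$ and policies are group-aware. It is not enough to find a fair steady population, because the actual population may be unable to approach it. Retention is also a conditional quantity, so a tiny cohort with a slow departure rate will eventually dominate its group. Our certificate accounts for both effects.

### 3.1 From Certificates to Policies

To attach a *clock of length $p$*, we append $t\bmod p$ to the state. We keep the notation $P,E,\rho$.

**Definition 3.1** (Ladder). A ladder with clock $p$, rate $\lambda>0$ and height $k\ge1$ is a list $v_0,\dots,v_k$ of nonnegative vectors on pairs such that $v_k\neq0$ and, with $v_{k+1}=0$,

$$(v_j+v_{j+1})E=\lambda^{-1}v_jP+\mathbb 1_{j=0}\,\rho,\qquad j=0,\dots,k. \tag{2}$$

We also require every pair in the support of $v_0$ to be reachable from $\rho$ through pairs in that support. The *profile* $(\mu_\phi)_{\phi\in\mathbb Z_p}$ lists the total mass of $v_k$ at each clock value.

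**Definition 3.2** (Aperiodic ladder). Consider the directed graph on the support of $v_k$, with an edge from $e$ to $(s,i)$ when $P(e,s)>0$. A *component* is a strongly connected component containing a cycle. Its period is a multiple of $p$. The ladder is aperiodic if all these periods equal $p$.

A ladder defines the finite-memory policy in Algorithm 1.

---
**Algorithm 1** Ladder policy for one user.

Initialize her level $j=0$.
**for** $t=0,1,\dots$, while she is active, **do**
 Observe her state $s$, including the clock.
 Draw $(j',i)$, where $j'\in\{j,j+1\}$, with probability proportional to $v_{j'}(s,i)$.
 Recommend $i$ and set $j\leftarrow j'$.
**end for**

---

**Lemma 3.3.** *For an aperiodic ladder, every $\mu_\phi$ is positive and Algorithm 1 satisfies*

$$m_t=\frac{p}{(k-1)!}\,\lambda^t\,t^{k-1}\big(\mu_{t\bmod p}+O(1/t)\big).$$

### 3.2 From Policies to Certificates

The main step is the converse, which extracts ladders from an arbitrary policy. Let $n=|\mathcal S||\mathcal A|$, $p^*=(n!)^{2n^2+1}$ and $N=np^*$.

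**Lemma 3.4.** *Suppose some group-aware policy (a) has $\liminf_T C_0(T)/T=0$, or (b) is depolarizing. Then the two groups have aperiodic ladders with a common clock $p\le p^*$, a common rate, and heights at most $N+1$. In case (a), the profiles can be taken proportional. In case (b), the heights can be taken equal.*

**Theorem 3.5.** *In every environment, the following hold for group-aware policies.*

1. *Either a finite-memory policy has $C_0(T)=O(\log T)$, or every policy has $\liminf_T C_0(T)/T>0$.*
2. *If some policy is depolarizing, then so is a finite-memory policy.*
3. *An algorithm decides which alternative in (1) holds and whether a depolarizing policy exists. In each positive case it outputs such a finite-memory policy, with algebraic probabilities.*

**Recommendation quality.** The proof of (1) does not use rationality, so it can be applied to the population at any time $\tau$. Hence any policy with sublinear violation can be modified after time $\tau$ to have $O(\log T)$ violation. With rewards in $[0,1]$ and discount $\gamma$, this costs at most $\gamma^\tau/(1-\gamma)$ in value.

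**More than two groups.** The proofs apply to $G$ groups with pairwise constraints and $w=1$, after replacing $2n^2$ by $Gn^2$.

## 4 IMPOSSIBILITY IN THE REMAINING SETTINGS

Fix $w$ and $\epsilon$. Let $\Pi$ be the class of group-blind policies if $\epsilon=0$, and the class of all group-aware policies if $\epsilon>0$.

A set $K\subseteq[0,1]$ is *effectively closed* if $K=[0,1]\setminus\bigcup_jI_j$ for rational open intervals $I_j$ enumerated by a program. We make the first recommendation commit the platform to a number $\alpha$, and make fairness depend on whether $\alpha\in K$.

Simulating the enumeration once would force only a single violation. To force a linear number, the simulation must expose $\alpha\notin K$ from every configuration, including those corrupted by earlier violations.

**Lemma 4.1.** *From a program for $K$, one can compute a finite union $\mathcal R=\bigcup_\kappa\mathcal R_\kappa\subseteq[0,1]\times\mathbb R^d\times\mathbb R^d$ of bounded rational polytopes with the following property. For $\alpha\in[0,1]$, there is a sequence $x_0,x_1,\dots$ with $(\alpha,x_j,x_{j+1})\in\mathcal R$ for all $j$ if and only if $\alpha\in K$.*

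**Lemma 4.2.** *From a program for $K$, one can compute an environment with one initial state and a distinguished item $i_*$ such that the following hold. Let $\alpha$ be the probability that a policy recommends $i_*$ to group $a$ at time $0$.*

1. *Every $\alpha\in K$ is attained by a perfectly fair group-blind policy.*
2. *Every policy in $\Pi$ with $\alpha\notin K$ has $\liminf_T C_\epsilon(T)/T>0$.*

An *algorithm* is a possibly randomized Turing machine that receives the environment, but no horizon, and issues the decision rules of a policy in $\Pi$. It specifies each probability to any requested precision. The rule for time $t$ may depend on all earlier observations. As in [1], violation is evaluated on the population distributions induced by the issued rules.

**Theorem 4.3.** *For every $w$ and $\epsilon$, with $\Pi$ as above:*

1. *There is an environment that has a perfectly fair group-blind policy, but on which every algorithm has $\liminf_T C_\epsilon(T)/T>0$ with probability one.*
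2. *It is undecidable whether an environment has a perfectly fair group-blind policy, even under the promise that otherwise every policy in $\Pi$ has linear violation.*

In particular, the guarantee of [1] cannot be extended, by any algorithm using a shared policy, to all environments in which retention fairness is achievable.

## 5 EXAMPLES

Both examples have one item and $w=1$, and group $a$ has constant retention $1/2$.

• *The logarithm is necessary.* Group $b$ starts in state 1, stays there with probability $1/2$, and moves to state 2 with probability $1/4$. It stays in state 2 with probability $1/2$. All other users leave. Then $S^b_t=2^{-t}(1+t/2)$, so the violation at time $t$ is $1/(2t+4)$ and $C_0(T)=\Theta(\log T)$. The share of group $a$ still tends to zero.

• *A fair steady population is not enough.* Users of group $b$ alternate between two states with retention $1$ and $1/4$. The initial distribution $(1/3,2/3)$ gives zero violation. Every other initial distribution gives linear violation, although the group sizes remain comparable.

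So neither of the two goals in Theorem 3.5 implies the other.

## 6 RELATED WORK

**Fairness under User Retention.** Hashimoto et al. [6] and Zhang et al. [17] show how repeated learning amplifies retention disparities. Shashidhar et al. [14] give sufficient conditions for retaining both groups in a specific dynamical model. Our model and violation measure come from ReFair [1], which controls estimation error given feasibility at each step. Our results concern that feasibility.

**Long-run Control of Populations.** For stochastic matrices, ladders of height one are the linear program of Hordijk and Kallenberg [8], and Algorithm 1 becomes a two-mode policy like that of Brázdil et al. [5]. Nested equations of similar form appear in Veinott's sensitive discount optimality [16]. Rothblum and Whittle [13] and Bondarenko [4] characterize the fastest and slowest growth of one controlled population. Our problem instead requires two populations to match step by step. Akshay, Genest and Vyas [3] decide by a fixed point argument whether *some* initial distribution can be kept in a polytope, and termination of real linear constraint loops from all initial states was recently shown decidable [18]. With a prescribed initial distribution, exact safety is at least as hard as the Positivity problem for linear recurrences [2]. Theorem 3.5 handles a prescribed initial distribution and an asymptotic requirement.

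**Undecidability.** Planning under partial observation is undecidable in general [12]. In Theorem 4.3, at most the group label is hidden. The recursion in Lemma 4.1 adapts Hooper's idea [7], which Kari [11] applied to piecewise affine maps. Jeandel [9] constructed a Turing machine that runs forever only from uncomputable configurations. We need a version with a fixed real parameter and prove it directly.

## 7 CONCLUSION

Among the four settings of Table 1, sublinear violation is algorithmically attainable exactly when the policy may use the group label and the tolerance is zero. In that setting, sublinear violation can always be improved to logarithmic.

The results have limits. Theorem 3.5 assumes known dynamics, and its algorithm is not efficient. In Theorem 4.3, the linear rate depends on the algorithm and may be small, and algorithms tuned to one known horizon are not covered. The complexity of finding ladders, and the conditions under which they can be learned from data, are left for future work.

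## 8 APPENDIX

### 8.1 Theoretical Proofs for Section 3

Once a rate $\lambda$ is fixed, we write $Q=P/\lambda$.

**Proof of Lemma 3.3:**

PROOF. A user at level $j$ arrives at $s$ from a pair in the support of $v_j$, or from $\rho$ when $j=0$. By (2), $(v_j+v_{j+1})E$ is then positive at $s$, so the draw is well defined.

Let $D_j$ and $F_j$ be the state-to-pair matrices of the draws that stay at level $j$ and move to level $j+1$. Put $A_j=QD_j$ and $B_j=QF_j$, restricted to the supports of the corresponding vectors. Eq. (2) gives

$$v_0=\rho D_0+v_0A_0,\qquad v_1=\rho F_0+v_0B_0,\qquad v_jA_j=v_j,\quad v_jB_j=v_{j+1}\quad(j\ge1).$$

Let $y_{j,t}$ be the flow of users who are at level $j$ after the draw at time $t$, and let $Y_j(z)=\sum_t (z/\lambda)^ty_{j,t}$. Then

$$Y_0=\rho D_0(I-zA_0)^{-1},\qquad Y_j=\big(\mathbb 1_{j=1}\rho F_0+zY_{j-1}B_{j-1}\big)(I-zA_j)^{-1}\quad(j\ge 1).$$

Iterating the identity for $v_0$ gives $\sum_t\rho D_0A_0^t\le v_0$. By reachability, every pair in the support of $v_0$ has positive mass in some term of this sum. Hence every row of $\sum_tA_0^t$ is finite. So $A_0$ has spectral radius below one, and $Y_0(1)=v_0$.

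For $j\ge1$, the nonnegative matrix $A_j$ has a strictly positive left fixed vector, so its powers are bounded. Thus $(I-zA_j)^{-1}$ has no poles in the open unit disc and only simple poles on the unit circle. As $z\to1$, the matrix $(1-z)(I-zA_j)^{-1}$ converges to a matrix that fixes $v_j$. By induction, $Y_j$ has no poles in the open disc, its poles on the circle have order at most $j$, and $(1-z)^jY_j(z)\to v_j$.

A pole of order $k$ on the circle must be a pole of $(I-zA_k)^{-1}$. By aperiodicity and the Perron–Frobenius theorem, it is a $p$-th root of unity. Partial fractions now give

$$\lambda^{-t}y_t=t^{k-1}\big(\bar y_{t\bmod p}+O(1/t)\big),\qquad \frac1p\sum_\phi\bar y_\phi=\frac{v_k}{(k-1)!}.$$

The vector $\bar y_\phi$ is supported at clock value $\phi$, which yields the formula for $m_t$. Finally, $v_kE=v_kQ$ implies $\mu_{\phi+1}\ge(r_0/\lambda)\mu_\phi$. Since $v_k\ne0$, all $\mu_\phi$ are positive. $\square$

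For the next two lemmas, fix one group and a flow with clock $p^*$. Let $U$ be the set of pairs that it uses at some time, so $|U|\le N$. Every pair of $U$ is reachable within $U$, and every active successor of a pair of $U$ is the state of a pair of $U$. All vectors below are indexed by $U$ or by its states.

**Lemma 8.1** (Fastest decay). *There are $\underline\lambda>0$, $c>0$ and a stationary rule $\sigma$ using only pairs of $U$ such that $m_t\ge c\underline\lambda^t$ for all $t$, and the transition matrix $P_\sigma$ has spectral radius at most $\underline\lambda$.*

PROOF. For $\eta>0$, Brouwer's theorem gives a probability vector $f_\eta>0$ on states and a number $\lambda_\eta\le N(r_1+\eta)$ with

$$\eta+\min_{i:(s,i)\in U}(Pf_\eta)(s,i)=\lambda_\eta f_\eta(s).$$

A minimizing deterministic rule has $P_\sigma f_\eta\le\lambda_\eta f_\eta$, so its spectral radius lies in $[r_0,\lambda_\eta]$. Let $\eta\to0$ along a sequence on which $\sigma$ is constant, $f_\eta\to f$ and $\lambda_\eta\to\underline\lambda$. Then $Pf\ge\underline\lambda Ef$, so (1) gives $y_{t+1}Ef\ge\underline\lambda\,y_tEf$. The quantity $y_tEf$ is at most $m_t$ and is positive at some time. Since every $m_t$ is positive, the claim follows. $\square$

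**Lemma 8.2** (Repeated summation). *Fix $\lambda>0$ and $d\ge0$. Consider a sequence of finitely supported weights $(\omega_t)\ge0$, with supports moving to infinity, such that $\sum_t\omega_ty_t\to y$. Put $\beta_j=\sum_t\omega_t\lambda^t\binom tj$. Suppose that $\beta_j\to0$ for $j<d$, and that $\beta_d\ge\beta_*$ for a constant $\beta_*\ge0$. Then there are $u_0,\dots,u_d\ge0$ and $\beta\ge\beta_*$ such that, with $u_{-1}=y$,*

$$u_j(Q-E)=u_{j-1}E-\mathbb 1_{j=d}\,\beta\rho,\qquad j=0,\dots,d. \tag{3}$$

*If $\beta_*>0$, then $u_d$ can be taken strictly positive on $U$.*

PROOF. Set $H_{-1}(t)=\lambda^{-t}y_t$ and $H_j(t)=\sum_{t'<t}H_{j-1}(t')$. Telescoping (1) and then summing repeatedly gives

$$H_j(t)(Q-E)=H_{j-1}(t)E-\binom tj\rho .$$

Explicitly, $H_j(t)=\sum_{t'<t}\binom{t-1-t'}{j}\lambda^{-t'}y_{t'}$. Each pair of $U$ is used at some fixed time. So there is $\theta>0$ such that every coordinate of $H_d(t)$ is at least $\theta\binom td$ for large $t$.

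Consider the polyhedron of tuples $(u_0,\dots,u_d,\beta)$ with $u_j\ge0$, $\beta\ge\beta_*$ and $u_d\ge\theta\beta$ coordinatewise. The tuples $u_j=\sum_t\omega_t\lambda^tH_j(t)$, $\beta=\beta_d$ eventually belong to it, and they satisfy (3) up to errors that tend to zero. These tuples may be unbounded. However, the error is an affine function of the tuple, and an affine image of a polyhedron is closed. Hence some tuple has zero error. $\square$

**Proof of Lemma 3.4:**

PROOF. Attach the clock $p^*$ and apply Lemma 8.1 to each group. Put $L_t=\log m^a_t$ and $\ell_*=\max_g\log\underline\lambda^g$. One step changes $\log(m^a_t/m^b_t)$ by at most that step's violation divided by $r_0$. So, in both cases, there is a sequence $T\to\infty$ along which

$$L_T\ge\ell_*T-o(T). \tag{4}$$

In case (a), we choose it so that also $C_0(T)=o(T)$.

***Step 1: choosing windows.*** Fix an integer $D\ge2+\sup_t|L_{t+1}-L_t-\ell_*|$. We claim that for each integer $h\ge1$ there are $\tau\ge2h$ and $\ell\in[\ell_*-2/h,\ \ell_*+2D]$ with

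$$L_{\tau+j}-L_\tau\le\ell j+1\qquad(|j|\le h). \tag{5}$$

In case (a), we further claim that the violation between times $\tau-h$ and $\tau+h$ is at most $1/h$.

Cut $[0,T]$ into blocks of length $M=Dh^2+h$. By (4), $L$ changes by at least $(\ell_*-1/h)M$ on a fraction at least $1/(Dh+1)-o(1)$ of the blocks. In case (a), only a fraction $o(1)$ of the blocks have, together with their successor, violation above $1/h$. Choose a block $[t_0,t_1]$ with $t_0\ge h$ that has the first property and, in case (a), not the second.

Let $\psi(t)=(t-t_1)_+^2/h^2$, and let $\tau$ maximize

$$F(t)=L_t-(\ell_*-2/h)t-\psi(t)$$

over integers $t\ge t_0$. We have $F(t_1)\ge F(t_0)+M/h$, and $F$ rises by at most $D$ per step. So $\tau\ge t_0+h$. Also $F(t)<F(t_1)$ for $t>t_1+Dh^2$, so $\tau+h\le t_1+M$. The window therefore lies in the block and its successor. Finally, $\psi(\tau+j)-\psi(\tau)\le\psi'(\tau)j+1$ for $|j|\le h$, and $0\le\psi'(\tau)\le2D$. Thus $F(\tau+j)\le F(\tau)$ gives (5) with $\ell=\ell_*-2/h+\psi'(\tau)$.

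***Step 2: steady flows.*** On $|t-\tau|\le h$, take weights

$$\omega_t\propto\exp\big(-\ell(t-\tau)-|t-\tau|/\sqrt h\big),\qquad\sum_t\omega_tm^a_t=1 .$$

By (5), $\omega_tm^a_t\le e^{1-\sqrt h}$ at both ends of the window. Inside it, $\omega_{t-1}=e^{\ell\pm1/\sqrt h}\omega_t$. Let $h\to\infty$ along a subsequence on which $e^\ell\to\lambda$ and $\sum_t\omega_ty^a_t\to y^a$. Then $\lambda\ge\max_g\underline\lambda^g$ and $\|y^a\|_1=1$. Summing (1) against the weights gives $y^aP=\lambda y^aE$.

For group $b$ in case (a), use the weights $\omega'_t=\omega_tm^a_\tau/m^b_\tau$. The violation on the window tends to zero, so $\omega'_tm^b_t=(1+o(1))\omega_tm^a_t$ uniformly. Along a further subsequence, we obtain a limit $y^b$ that satisfies the same equation for group $b$. It has the same mass as $y^a$ at each clock value.

In case (b), use $\omega_t$ for both groups. Since $m^b_t/m^a_t$ is bounded above and below, we again obtain a nonzero limit $y^b$ satisfying that equation.

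***Step 3: building the ladders.*** Treat each group with its own weights and limit $y$. Pass to a subsequence on which $\beta_0,\dots,\beta_N$ converge in $[0,\infty]$.

If some limit is nonzero, let $d$ be the first such index. Lemma 8.2 gives a solution of (3) with $\beta>0$ and $u_d>0$.

Otherwise, set $d=N$. Lemma 8.2 with $\beta_*=0$ gives a solution of (3). Now consider a second policy, which follows the given one until every pair of $U$ has had positive flow and then follows the rule $\sigma$ of Lemma 8.1. Its flow $y'_t$ uses exactly $U$, and $\lambda^{-t}y'_t=O(t^{N-1})$. Apply Lemma 8.2 to this flow, with the single weight $\omega_t=\lambda^{-t}/\binom tN$ and $t\to\infty$. This gives a solution of (3) with $u_{-1}=0$, $\beta\ge1$ and $u_N>0$. The sum of the two solutions has $u_{-1}=y$, $\beta>0$ and $u_d>0$.

In either case, put $k=d+1$ and $v_j=u_{d-j}/\beta$ for $0\le j\le k$. Eq. (3) and $y(Q-E)=0$ are exactly (2), and the support of $v_0$ is $U$. So this is a ladder. In case (a), the two profiles are proportional by Step 2. In case (b), the groups have the same numbers $\beta_j$ and hence the same height.

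***Step 4: removing periodicity.*** Let $p_j=(n!)^j$ for $0\le j\le2n^2+1$. Summing coordinates whose clock values agree modulo $p_j$ turns our ladders into ladders with clock $p_j$. This preserves rates, heights and proportionality of profiles.

For a component $C$, let $W(C)$ be the minimum, over clock values, of its number of pairs at that value. Let $\Psi_j$ be the sum of $W(C)^2$ over the components of both groups at clock $p_j$. It is an integer in $[0,2n^2]$.

Each component $C'$ at clock $p_{j+1}$ projects into a component $C$ at clock $p_j$. Counting pairs above a clock value where $C$ is smallest shows that the components projecting into $C$ satisfy $\sum W(C')\le W(C)$. Thus $\Psi_{j+1}\le\Psi_j$.

Suppose $C$ has period $qp_j$ with $q\ge2$. At each clock value, $C$ consists of $q$ cyclic classes. So $q\le n$, and $qp_j$ divides $p_{j+1}$. Along an edge of $C'$, the clock value and the index of the cyclic class both advance by one. Their difference is therefore constant on $C'$ modulo $qp_j$. Consequently, the pairs of $C'$ at one clock value project injectively into a single cyclic class, and every class occurs in this way. This gives $W(C')\le W(C)/q$, and hence $\Psi_{j+1}<\Psi_j$.

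There cannot be $2n^2+1$ strict decreases. So both ladders are aperiodic at some clock $p_j$. $\square$

**Proof of Theorem 3.5:**

PROOF. By Lemma 3.3, an aperiodic ladder gives $m_{t+1}/m_t=\lambda\mu_{t+1}/\mu_t+O(1/t)$, with indices modulo $p$. Two such ladders with a common clock and rate therefore give $C_0(T)=O(\log T)$ if their profiles are proportional. They give a depolarizing policy if their heights are equal. Together with Lemma 3.4, this proves (1) and (2).

For (3), enumerate the clocks $p\le p^*$, the heights up to $N+1$, and the supports of all vectors. Reachability and aperiodicity depend only on the supports. The remaining conditions are polynomial equations and inequalities with rational coefficients. Their solvability over the reals is decidable, and an algebraic solution can be computed when a solution exists [15]. $\square$

### 8.2 Theoretical Proofs for Section 4

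**Proof of Lemma 4.1:**

PROOF. We use programs with finite control, finitely many stacks, and two registers $l,r\in[-2,2]$.

A stack over the alphabet $\{0,\dots,q-1\}$ is a number $x\in[0,1]$. Pushing $c$ maps $x$ to $(x+2c)/(2q)$. These maps have disjoint closed images, which determine the top symbol, and popping is the inverse map. The register operations are $x\mapsto x/2\pm1$ and their inverses. An operation *blocks* if it is undefined or leaves the permitted range. A *check* changes no data and blocks exactly when $l<\alpha<r$.

With the control state as one more coordinate, the one-step relation of such a program is a finite union of bounded rational polytopes. It remains to construct a program that has an infinite run, from some configuration, exactly when $\alpha\in K$.

***A base program.*** The program $\mathsf M$ pushes markers on two work stacks and never accesses anything beneath them. It uses these stacks to enumerate the intervals $I_j$. Consider any two compositions of the maps $x/2\pm1$ that both send $[-2,2]$ into the same $I_j$. At some time, $\mathsf M$ applies one to $l$, applies the other to $r$, and checks. It makes no other checks and never stops unless a check blocks.

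The instruction sequence of $\mathsf M$ does not depend on the initial data. If $\alpha\in K$, no check blocks, since $l$ and $r$ lie in an interval that misses $\alpha$. If $\alpha\in I_j$, some pair of compositions places $l$ strictly below $\alpha$ and $r$ strictly above it. So for $\alpha\notin K$, there is $N_0$ such that $\mathsf M$ blocks within $N_0$ instructions, whatever the initial data.

***The recursion.*** Algorithm 2 adds a log stack, a call stack, and two stacks named *supply* and *count* over the symbols $1$ and $\#$. A call pushes its return address and the control state of $\mathsf M$ on the call stack, and exchanges the names supply and count. A return exchanges the names back, pops the call stack, and resumes accordingly. Undoing an instruction applies its inverse to the data.

---
**Algorithm 2** RUN.

1. Push $\#$ on count, and put $\mathsf M$ in its initial control state.
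2. **while** the top of supply is $1$: call RUN; move a $1$ from supply to count; execute one instruction of $\mathsf M$ and push its name on the log.
3. **while** the top of count is $1$: pop an instruction from the log and undo it; move a $1$ from count to supply; call RUN; block unless the top of supply is $1$.
4. Pop $\#$ from count and return.

---

The *budget* of a call is the number, possibly infinite, of consecutive $1$s on top of its supply at entry. A call with finite budget $b$ makes calls with budgets $0,\dots,b-1$ in line 2 and $b-1,\dots,0$ in line 3. By induction on $b$, it either blocks or returns with all data restored. If its budget is followed by $\#$, it can block only at a check. It follows that a call with any budget $b\le\infty$ executes the first $b$ instructions of $\mathsf M$ unless it blocks.

If $\alpha\in K$, a call whose supply encodes $111\cdots$ therefore runs forever.

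Now let $\alpha\notin K$, and suppose there is an infinite run from an arbitrary configuration. Every call made during this run has budget below $N_0$, since it would otherwise block. Each such call returns with the data restored, so we may disregard its interior. The remaining steps belong to *old* invocations: the one active at the start, and those later resumed from the initial call stack.

When an old invocation makes a call, the budget is the number of $1$s on top of its own count. This number is below $N_0$ at every call. It rises by one per iteration of line 2 and falls by one per iteration of line 3. Both loops thus end, and every old invocation returns. So there are infinitely many of them.

Let $b_j$ be the number of $1$s on top of the supply of the $j$-th old invocation when it returns. The next old invocation resumes with $b_j$ ones on its count.

- If it resumes in line 2, it adds at least one more, and later moves them all to its supply.
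- If it resumes in line 3, it verifies that its supply has a $1$ on top, and then moves $b_j$ more there.

Hence $b_{j+1}\ge b_j+1$. Once $b_j>N_0$, the next old invocation makes a call in line 3 with budget at least $N_0$. This is a contradiction. $\square$

**Proof of Lemma 4.2:**

PROOF. Take $\mathcal R$ from Lemma 4.1. An item $i$ consists of a label $\kappa(i)$ and a vertex $(\alpha(i),x(i),x'(i))$ of $\mathcal R_{\kappa(i)}$. There are at least two items, and we let $i_*$ be any of them.

Choose rationals $r_a,r_b\in(0,1)$ with $r_a=wr_b+\epsilon$. Unless stated otherwise, a user of group $g$ stays with probability $r_g$, which causes no violation. Let $\delta>0$ be a rational small enough that all retention probabilities below lie in $(0,1)$.

At time $0$, a user records a bit $\xi$ indicating whether she received $i_*$. She then goes through cycles of a fixed length. Her state consists of her position in the cycle and a memory $\nu=(\xi,i,i^-)$, whose last two entries are initially blank.

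***Linear tests.*** A *test of $f$ in group $g$*, for a rational function $f$ on the finite set of memories, takes two steps and leaves the memory unchanged. A user of group $g$ stays with probability $r_g(1+\delta f)$ in the first step and $r_g/(1+\delta f)$ in the second.

Survival over both steps is independent of the memory. So the test preserves the distribution of memories among active users, and the two retention rates are

$$r_g(1+\delta\,\mathbb Ef)\qquad\text{and}\qquad r_g/(1+\delta\,\mathbb Ef).$$

If $\mathbb Ef\ne0$, one rate is above $r_g$ and the other is below it. One of them then makes $R^a_t-wR^b_t$ exceed $\epsilon$. Hence the test has zero violation exactly when $\mathbb Ef=0$.

***The cycle.*** In the first step of a cycle, a user sets $i^-\leftarrow i$ and stores the recommended item in $i$. Next we test, in group $a$, the function $\xi-\alpha(i)$ and each coordinate of $x(i)-x'(i^-)$. A function involving a blank entry is read as zero. The cycle ends with an *agreement stage*, in which zero violation forces all users of group $a$ to hold the same label $\kappa(i)$. We construct this stage in two ways.

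***Agreement when $\epsilon>0$.*** Put $B_0=wr_b$, $B_1=B_0+\delta$ and $A_j=B_j+\epsilon$. For each label $\kappa$, let $\chi=\mathbb 1_{\kappa(i)=\kappa}$ and run two steps. Users of group $a$ stay with probabilities $A_\chi$ and then $A_{1-\chi}$. Users of group $b$ stay with probabilities $B_\chi/w$ and then $B_{1-\chi}/w$. Survival over both steps is again independent of the memory.

Let $q_g$ be the mean of $\chi$ in group $g$. In the first step, $R^a_t-wR^b_t=\epsilon+\delta(q_a-q_b)$, so zero violation requires $q_a\le q_b$. Put $B=B_0+\delta q_a$. In the second step, the gap is then

$$\frac{A_0A_1}{B+\epsilon}-\frac{B_0B_1}{B_0+\delta q_b}\ \ge\ \frac{A_0A_1}{B+\epsilon}-\frac{B_0B_1}{B}\ =\ \epsilon+\frac{\epsilon(B-B_0)(B_1-B)}{B(B+\epsilon)}.$$

So zero violation forces $q_a\in\{0,1\}$. Conversely, if $q_a=q_b\in\{0,1\}$, both gaps equal $\epsilon$.

***Agreement when $\epsilon=0$ and the policy is group-blind.*** In one step, each user of group $b$ has her memory $\nu$ redrawn uniformly from all its possible values. In the next step, every user stores the recommended item in a temporary entry $i'$. We then test

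$$\mathbb 1_{\kappa(i')=\kappa}\,(\mathbb 1_{\nu=\nu_1}-\mathbb 1_{\nu=\nu_2})$$

in group $b$, for all $\kappa,\nu_1,\nu_2$. Finally, we test $\mathbb 1_{\kappa(i')\ne\kappa(i)}$ in group $a$ and erase $i'$.

Zero violation in the first family of tests means that the law of $\kappa(i')$ is the same for every memory $\nu$. The rule is shared, so $\kappa(i')$ is independent of $\kappa(i)$ in group $a$ as well. The last test makes these two labels equal almost surely. Independent random variables that are almost surely equal are constant, as required.

***The case $\alpha\in K$.*** Take a sequence with $(\alpha,x_j,x_{j+1})\in\mathcal R_{\kappa_j}$. Recommend $i_*$ with probability $\alpha$ at time $0$. At the start of cycle $j$, recommend a random vertex of $\mathcal R_{\kappa_j}$ with mean $(\alpha,x_j,x_{j+1})$, regardless of state and group. At the other steps of that cycle, recommend any item with label $\kappa_j$. Every test and agreement stage then has zero violation.

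***The case $\alpha\notin K$.*** By Lemma 4.1 and compactness, there is $J$ such that no sequence $x_0,\dots,x_J$ has $(\alpha,x_j,x_{j+1})\in\mathcal R$ for all $j<J$.

At the start of every cycle, $\mathbb E\xi=\alpha$ in group $a$. If a cycle has zero violation, that group holds a single label, so convexity gives $(\alpha,\mathbb Ex(i),\mathbb Ex'(i))\in\mathcal R$. The linear tests link these points across consecutive cycles. Therefore any $J$ consecutive cycles have positive total violation.

This total is a continuous function of the two memory distributions at the start and of the Markov rules used during the $J$ cycles. Subject to $\mathbb E\xi=\alpha$ in group $a$, and to shared rules when $\epsilon=0$, these arguments range over a compact set. The argument above shows that the function is positive on all of this set. So it has a positive minimum, which every block of $J$ cycles contributes to $C_\epsilon$. $\square$

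**Proof of Theorem 4.3:**

PROOF. For (1), let $X_0,X_1\subseteq\mathbb N$ be disjoint, computably enumerable and computably inseparable. Put

$$K=\Big\{\sum_{j\in X}2\cdot3^{-j-1}:\ X_1\subseteq X,\ X\cap X_0=\emptyset\Big\}.$$

This set is nonempty. It is effectively closed: remove the gaps of the Cantor set and, whenever some $j$ is enumerated, remove small neighborhoods of the Cantor intervals with the wrong $j$-th digit. By Lemma 4.2, the associated environment has a perfectly fair group-blind policy.

Arbitrarily precise approximations to a point of $K$ compute its set $X$, which separates $X_1$ from $X_0$. Jockusch and Soare [10] proved that the set of infinite bit sequences that compute a separating set for such a pair has measure zero. An algorithm's value of $\alpha$ is computed from the environment and its random bits, before any feedback arrives. Hence $\alpha\notin K$ with probability one. Lemma 4.2 then gives linear violation, whatever rules are issued later.

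For (2), given a Turing machine, enumerate the interval $(-1,2)$ if it halts, and enumerate nothing otherwise. Then $K=[0,1]$ if the machine runs forever and $K=\emptyset$ if it halts. Lemma 4.2 reduces the halting problem to the stated promise problem. $\square$
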